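\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fg}{\mathfrak{g}}

\title{Minimum Number of Controllers for Global Stabilization of Coupled Loop Thermosyphon Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which loops must carry a controller in a connected network of thermosyphon loops that exchange both momentum and heat. For sufficiently large Rayleigh numbers, the network is globally stabilizable if and only if it has no twins, that is, no two loops that share a class of a balanced partition isolating the controlled loops. Without twins, every initial flow can be stopped in finite time, for all Rayleigh numbers and arbitrarily weak coupling, even when the linearization is not stabilizable. Thus one controller suffices for a network of any size with distinct Rayleigh numbers, for every chain, and for every triangle that is not fully symmetric. The inputs may be large, and the stabilizing state feedback may be discontinuous. With exact measurements, a network without twins can also be stopped by decentralized controllers that read only their local temperature difference. In the case of a single controller, no knowledge of the network is needed.
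\end{abstract}

\noindent\textbf{keywords:} Loop thermosyphon; Lorenz network; minimum number of controllers; decentralized control; balanced partition; vibrational control; return method; global stabilization

\section{Introduction}\label{sec1}

The cost of controlling a large interconnected system grows with the number of subsystems that must be fitted with actuators and sensors. This number is difficult to reduce when every subsystem is chaotic and the links between them are weak. Coupled thermosyphon loops are a physical example. Each loop is heated from below and obeys Lorenz equations, and touching loops exchange momentum and heat. Dey and Wu \cite{DW1} set the objective of stabilizing three such loops with a minimum number of decentralized controllers, and their design uses three. In this paper, we find the minimum for any connected arrangement of strongly heated loops. It is usually one.

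Consider $n\ge2$ loops governed by
\begin{equation}\label{model}
\begin{cases}
\dot x=p(y-Mx),\\
\dot y=Rx-xz-Dy+u,\\
\dot z=xy-Nz,
\end{cases}
\qquad
M=I+L_\gamma,\quad D=\kappa I+\theta L_\gamma,\quad N=\beta I+L_\eta .
\end{equation}
Here $x,y,z,u\in\R^n$, products and powers of vectors are taken componentwise, and $(L_\gamma x)_i=\sum_j\gamma_{ij}(x_i-x_j)$, with $L_\eta$ defined in the same way. The symbols have the following meaning.

\medskip
\begin{tabular}{p{0.14\linewidth}p{0.76\linewidth}}
$x_i,y_i,z_i$ & Velocity and horizontal and vertical temperature differences in loop $i$.\\
$R$ & Diagonal matrix of the Rayleigh numbers $R_i>0$.\\
$\gamma_{ij},\eta_{ij}$ & Symmetric momentum and thermal coupling coefficients.\\
$p,\beta,\kappa,\theta$ & Constants with $p,\beta>0$ and $\kappa,\theta\ge0$.\\
$S$ & Nonempty set of controlled loops, so that $u_i=0$ for $i\notin S$. We number the loops so that $1\in S$.
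\end{tabular}
\medskip

\noindent Throughout, $\gamma_{ij}$ and $\eta_{ij}$ are positive on the edges of a connected graph and zero elsewhere. No bound is imposed on the inputs. The triangle of \cite{DW1} is the case $n=3$, $\beta=1$, $\kappa=\theta=0$, with the sign of $u$ reversed. The chain of \cite{DW2} has $\beta=\kappa=1$ and $\theta=0$. Taking $\theta=p$ and $pL_\gamma=L_\eta$ gives Lorenz oscillators coupled equally in all three variables. We call the network \emph{strongly heated} if $\min_iR_i>\|DM\|$. This is automatic when $\kappa=\theta=0$.

Earlier designs for these networks put a proportional controller in every loop. This includes the recent treatment of chains of arbitrary length \cite{DW2}. In pinning control, Chen, Liu and Lu \cite{CLL} showed that a single linear controller drives a network of identical oscillators to any solution of the isolated oscillator, but their theorem requires sufficiently strong coupling. Symmetries and equitable partitions are well-known obstructions to the controllability of linear networks \cite{RJME,ZCC}, where they are not the only obstructions. In nonlinear networks, balanced partitions give invariant synchrony subspaces \cite{GST}, and the effect of symmetry on control is studied in \cite{WBSS,ZF}. Cuneo and Eckmann \cite{CE} obtained sufficient Lie bracket conditions for networks of polynomial oscillators by exploiting differences between the interaction potentials. We know of no earlier necessary and sufficient condition for the global stabilization of weakly coupled Lorenz networks.

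Our condition is stated in terms of \emph{twins}. These are loops that cannot be told apart by their Rayleigh numbers and by the way they are connected to the controlled loops; the definition is given in section \ref{sec2}. The contributions are as follows.
\begin{itemize}
\item[(i)] A strongly heated network is globally stabilizable if and only if it has no twins. For general Rayleigh numbers, the sign of one eigenvalue decides the question, unless that eigenvalue is zero (Theorem \ref{main}). In particular, the triangle of \cite{DW1} needs one controller, or two if it is fully symmetric (Corollary \ref{count}).
\item[(ii)] Without twins, and given exact measurements, controllers that read only their own $y_i$ stop every flow in finite time. A single control law at loop 1 does this for all networks that have no twins for $S=\{1\}$, without knowing their size or parameters (Theorem \ref{local}).
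\item[(iii)] When $\theta=0$, for almost all Rayleigh numbers, an open-loop burst followed by linear output feedback at one loop drives any prescribed bounded set of states to the origin (Theorem \ref{linear}).
\end{itemize}

The proof has a global part and a local part. Globally, shaking one loop creates a stable temperature stratification, which the thermal coupling spreads through the network. This is a form of vibrational control \cite{BBM}, a method previously applied to a single Lorenz system \cite{CHBK} and to the edges of linear networks \cite{QPBG}. Locally, we show that the Lie brackets separate all loops except twins. We then use Coron's return method \cite{Coron}, with a return trajectory supplied by the Borsuk--Ulam theorem. The use of oddness in local controllability goes back to Brunovsk\'y \cite{Bru}.

Section \ref{sec2} proves the condition on controller placement and evaluates it for several networks. Section \ref{sec3} deals with local measurements and unknown parameters, and section \ref{sec4} concludes.

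\section{Stabilizability Conditions on Controller Placement}\label{sec2}

Let $X$ denote the state. Solutions of \eqref{model} exist for all time, because the cubic terms cancel in the derivative of $|x|^2+|y|^2+|z|^2$. The equations are invariant under the reflection $X\mapsto X^*=(-x,-y,z)$, $u\mapsto-u$. The fixed points of the reflection form the \emph{rest space}
\[
\cZ=\{x=y=0\}.
\]
When $u=0$, this space is invariant and its points tend to the origin exponentially.

We call \eqref{model} \emph{globally stabilizable} if two conditions hold. First, every state can be driven asymptotically to the origin by some input. Second, for each $\varepsilon>0$, this can be done with $|X(t)|<\varepsilon$ and $|u(t)|<\varepsilon$ for all $t$ whenever $X(0)$ is sufficiently small. By the theorem of Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS}, these conditions imply the existence of a state feedback, possibly discontinuous, that makes the origin globally asymptotically stable in the sample-and-hold sense.

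A partition of the loops is \emph{balanced} if each controlled loop is alone in its class and any two loops $i,i'$ of the same class satisfy
\[
R_i=R_{i'},\qquad \sum_{j\in P}\gamma_{ij}=\sum_{j\in P}\gamma_{i'j},\qquad \sum_{j\in P}\eta_{ij}=\sum_{j\in P}\eta_{i'j}\qquad\text{for every other class }P.
\]
Two distinct loops are \emph{twins} if they share a class of some balanced partition.

Let $\one$ be the vector of ones and $e_i$ the coordinate vectors. The subalgebras of $\R^n$ containing $\one$ are exactly the spaces of vectors that are constant on the classes of a partition. The partition is balanced if and only if its algebra contains $e_i$ for $i\in S$ and is invariant under $R$, $L_\gamma$ and $L_\eta$. Let $\cA$ be the smallest algebra with these properties. It corresponds to the coarsest balanced partition, which is found in at most $n$ rounds by splitting classes that violate the displayed conditions. There are no twins if and only if $\cA=\R^n$.

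We work in the coordinates $(x,q,w)$, where $q=py+Dx$ and $w=pz-x^2/2$. Substitution in \eqref{model} gives
\begin{equation}\label{lienard}
\begin{cases}
\dot x=q-Ax,\\
\dot q=-Kx-xw-\tfrac12x^3+pu,\\
\dot w=-Nw+Q(x),
\end{cases}
\end{equation}
with
\[
A=pM+D=(p+\kappa)I+(p+\theta)L_\gamma,\qquad K=p(DM-R),\qquad Q(x)=p\,x(Mx)-\tfrac12N(x^2).
\]
The matrices $A,K,N$ are symmetric, with $A\ge pI$ and $N\ge\beta I$. The rest space is now $\{x=q=0\}$, and the reflection changes the signs of $x$ and $q$.

The first lemma needs no assumption on twins and no measurement. Fix a smooth nondecreasing function $\chi$ with $\chi(t)=0$ for $t\le0$, $\chi(t)>0$ for $t>0$, and $\chi(t)=1$ for $t\ge1$.

\begin{lemma}\label{burst}
For every compact set $\Omega$ of states and every $\varepsilon>0$, there are $a,T,\omega,\tau>0$ such that the input
\begin{equation}\label{signal}
u_1(t)=\frac{d^2}{dt^2}\big[a\,\chi(t)\chi(T-t)\sin\omega t\big],\qquad u_i=0\quad(i\ne1),
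\end{equation}
gives $|X(T+\tau)|<\varepsilon$ for every $X(0)\in\Omega$.
\end{lemma}

\begin{proof}
Let $T\ge2$ and $\varphi=pa\,\chi(t)\chi(T-t)\sin\omega t$. Put $x=\xi+\varphi e_1$ and $q=\zeta+\dot\varphi e_1$. Then $\ddot\varphi$ cancels the input, and the right-hand side of the equations for $(\xi,\zeta,w)$ is a polynomial in these variables and $\varphi$. Both $\varphi$ and $\dot\varphi$ vanish at $t=0$ and $t=T$. Over the fast phase, $\varphi$ and $\varphi^3$ have mean zero and $\varphi^2$ has mean
\[
m(t)=\alpha\chi(t)^2\chi(T-t)^2,\qquad \alpha=p^2a^2/2.
\]
The averaged system is therefore
\begin{equation}\label{avg}
\begin{cases}
\dot\xi=\zeta-A\xi,\\
\dot\zeta=-K\xi-\big(w+\tfrac32me_1\big)\xi-\tfrac12\xi^3,\\
\dot w=-Nw+Q(\xi)+m\big(pM_{11}e_1-\tfrac12Ne_1\big).
\end{cases}
\end{equation}

We first study \eqref{avg} on $[0,\infty)$ with $m=\alpha\nu$, where $\nu=\chi^2$. This agrees with the actual $m$ until time $T-1$. Define $\rho$ by
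\[
\dot\rho=-N\rho+\big(pM_{11}\nu+\tfrac12\dot\nu\big)e_1,\qquad\rho(0)=0,
\]
and set
\[
r=w-\alpha\big(\rho-\tfrac12\nu e_1\big),\qquad s=\one+\alpha(\rho+\nu e_1).
\]
The last two equations of \eqref{avg} become
\[
\dot\zeta=-s\xi+h,\qquad \dot r=-Nr+Q(\xi),\qquad\text{where } h=\xi-K\xi-r\xi-\tfrac12\xi^3 .
\]

Since the graph is connected, $e^{-Nt}$ has positive entries for $t>0$. Hence $\rho_i(t)>0$ for all $i$ and $t>0$, and $\rho_i$ has a positive limit. On $[0,1]$ we have $\dot\rho_i\ge-N_{ii}\rho_i$ and $\dot\nu\ge0$. For $t\ge1$ we have $\dot\rho(t)=e^{-N(t-1)}\dot\rho(1)$. It follows that there are $c_0,k_0>0$, independent of $\alpha$, such that with $k(t)=k_0e^{-\beta t}$,
\begin{equation}\label{sbounds}
-\dot s_i/s_i\le k\quad(t\ge0),\qquad\quad |\dot s_i|/s_i\le k\ \text{ and }\ s_i\ge c_0\alpha\quad(t\ge1).
\end{equation}

Consider the energy
\[
E=\sum_i\big(\xi_i^2+\zeta_i^2/s_i\big).
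\]
Let $E_0>0$ bound $E(0)=|x(0)|^2+|q(0)|^2$ on $\Omega$, and put $\Lambda^2=9E_0e^{2k_0/\beta}$. As long as $|\xi|\le\Lambda$, we have $|r|\le C$ and $|h|\le C|\xi|$. Here and below, $C$ denotes constants independent of $\alpha$, of $t$, and of the initial state in $\Omega$. With $s_{\min}=\min_is_i$, differentiation gives
\[
\dot E=-2\xi^\top A\xi+\sum_i\frac{2\zeta_ih_i}{s_i}-\sum_i\frac{\dot s_i\zeta_i^2}{s_i^2}
\le-2p|\xi|^2+\big(k+Cs_{\min}^{-1/2}\big)E .
\]
By dominated convergence, $\int_0^1s_{\min}^{-1/2}dt\to0$ as $\alpha\to\infty$. For large $\alpha$, therefore, $E(t)\le2E_0\exp\int_0^tk$ on $[0,1]$.

For $t\ge1$, use $\widetilde E=E-p\sum_i\xi_i\zeta_i/s_i$. By \eqref{sbounds}, $|\widetilde E-E|\le C\alpha^{-1/2}E$ and
\[
\Big|\frac{d}{dt}\sum_i\frac{\xi_i\zeta_i}{s_i}-\sum_i\frac{\zeta_i^2}{s_i}+|\xi|^2\Big|\le C\alpha^{-1/2}E .
\]
For large $\alpha$ we obtain $E/2\le\widetilde E\le2E$ and
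\[
\frac{d\widetilde E}{dt}\le\big(-p+k+C\alpha^{-1/2}\big)E\le\big(2k-p/4\big)\widetilde E .
\]
Consequently,
\[
E(t)\le8E_0e^{2k_0/\beta}e^{-p(t-1)/4}\qquad(t\ge1).
\]
Both bounds on $E$ are strictly below $\Lambda^2$. Thus $|\xi|$ never reaches $\Lambda$, and the estimates hold for all time. Fix such an $\alpha$. Then $\xi,\zeta,r\to0$ uniformly over $\Omega$, so the averaged state converges uniformly to a single point of $\cZ$.

Now restore the factor $\chi(T-t)^2$. On $[T-1,T]$, system \eqref{avg} does not depend on $T$ after a time shift. It leaves $\cZ$ invariant and is affine there. By continuous dependence, its state at time $T$ converges to a point $X_\infty\in\cZ$ as $T\to\infty$, uniformly over $\Omega$. Choose $\tau$ and an open neighborhood $U$ of $X_\infty$ that the uncontrolled flow carries into the $\varepsilon$-ball in time $\tau$. Choose $T$ so that the compact set of averaged final states lies in $U$. By the averaging theorem \cite{SVM}, the true solutions converge to the averaged ones as $\omega\to\infty$, uniformly on $[0,T]$ and over $\Omega$. Hence $X(T)\in U$ for large $\omega$.
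\end{proof}

The origin is unstable in the cases of interest, so approaching it is not enough. The next two lemmas find the directions in which small inputs can move the state.

Let $f$ be the vector field of \eqref{lienard} with $u=0$. We write $b\,\partial_q$ for $\sum_ib_i\,\partial/\partial q_i$, and use the bracket $[F,F']=dF'\,F-dF\,F'$. Let $\cL$ be the smallest Lie algebra that contains $e_i\partial_q$ for $i\in S$ and is closed under brackets with $f$. The Lie algebra of the control system is $\fg=\cL+\R f$. Since $f(0)=0$, the values of $\fg$ and $\cL$ at the origin form the same subspace $V$.

\begin{lemma}\label{spread}
The fields $\one\partial_q$ and $x^2\partial_q$ belong to $\cL$.
\end{lemma}

\begin{proof}
Let $\mathcal C=\{b\in\R^n:b\partial_q\in\cL\}$. If $b\in\mathcal C$, then $b\partial_x=[b\partial_q,f]\in\cL$. The identity
\[
[b\partial_x,[b'\partial_x,[b''\partial_x,f]]]=-3bb'b''\partial_q
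\]
shows that $\mathcal C$ is closed under triple products, and hence under odd polynomials. By interpolation, if $\mathcal C$ contains a nonnegative vector, it contains the indicator of the support of that vector. Let $b\in\mathcal C$ be an indicator with the largest possible support. It is nonzero because $e_1\in\mathcal C$.

Define the linear map $Bx=dQ(x)b$ and the vector $c=Bb=2p\,b(Mb)-Nb$. The following fields lie in $\cL$:
\begin{align*}
F_1&=[b\partial_x,f]=-(Ab)\partial_x-\big(Kb+bw+\tfrac32bx^2\big)\partial_q+(Bx)\partial_w,\\
F_2&=[b\partial_x,F_1]=-3bx\,\partial_q+c\,\partial_w,\\
F_3&=[F_2,f]=-3bx\,\partial_x+\big(3bq-3b(Ax)-cx\big)\partial_q-(Nc)\partial_w .
\end{align*}
The operator $\Theta=[F_3,\,\cdot\,]$ preserves $\cL$. For any constant vector $g$,
\begin{gather*}
\Theta(g\partial_x)=3bg\,\partial_x+\big(3b(Ag)+cg\big)\partial_q,\qquad \Theta(g\partial_q)=-3bg\,\partial_q,\\
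\Theta(bw\,\partial_q)=-3bw\,\partial_q-b(Nc)\partial_q,\qquad \Theta(bx^2\partial_q)=-9bx^2\partial_q,\\
\Theta\big((Bx)\partial_w\big)=\Theta\big(B(bx)\partial_w\big)=-3B(bx)\partial_w .
\end{gather*}
In particular, $\Theta(\Theta+3)$ annihilates $(Bx)\partial_w$ and every $g\partial_q$. Therefore
\[
\Pi=\Theta(\Theta-3)(\Theta+3)^2
\]
annihilates these fields, as well as $bw\,\partial_q$ and every $bg\,\partial_x$.

Put $g=(\one-b)(Ab)$, so that $bg=0$. Then $\Theta(g\partial_x)=3b(Ag)\partial_q+cg\,\partial_q$. The first term is annihilated by $\Theta+3$ and the second by $\Theta$, so $\Pi(g\partial_x)=-27cg\,\partial_q$. We conclude that
\[
\Pi F_1=27cg\,\partial_q-5832\,bx^2\partial_q\in\cL .
\]
Applying $\Theta$ once more gives $bx^2\partial_q\in\cL$, and then $cg\in\mathcal C$.

The vector $cg$ vanishes on the support of $b$. At any other loop $i$,
\[
-c_ig_i=(p+\theta)\Big(\sum_j\eta_{ij}b_j\Big)\Big(\sum_j\gamma_{ij}b_j\Big).
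\]
Thus $b-cg\in\mathcal C$ is nonnegative, and it is positive on the support of $b$ and on all its neighbors. Maximality and connectedness force $b=\one$.
\end{proof}

Lemma \ref{spread} gives $e_ix\,\partial_q=\frac12[e_i\partial_x,x^2\partial_q]\in\cL$ for $i\in S$, and likewise $x\partial_q\in\cL$. To continue, we pass to the coordinates $(x,v,w)$ with $v=q-\frac12Ax$. A field $g\,\partial_q$ becomes $g\,\partial_v$, and
\[
J=[x\partial_v,f]=x\partial_x-v\partial_v\in\cL .
\]
With $G=K-A^2/4$, the drift splits as $f=f_{-2}+f_0+f_2+f_4$, where
\begin{align*}
f_{-2}&=v\partial_x, & f_0&=-\tfrac12(Ax)\partial_x-\tfrac12(Av)\partial_v-(Nw)\partial_w,\\
f_2&=-(Gx+xw)\partial_v+Q(x)\partial_w, & f_4&=-\tfrac12x^3\partial_v .
\end{align*}
These fields satisfy $[J,f_j]=jf_j$. Repeated brackets with $J$ therefore show that $f_{-2},f_2,f_4\in\cL$, and so $f_0\in\fg$. Next, $\one\partial_x=[\one\partial_v,f_{-2}]\in\cL$. Using $M\one=\one$, we find two more elements of $\cL$:
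\begin{align*}
Y&=[\one\partial_x,f_2]=-(G\one+w)\partial_v+(pMx+px-Nx)\partial_w,\\
[Y,f_2]+px^2\partial_v&=\Phi(x)\partial_v,\qquad\text{where }\Phi(x)=x(Nx)-\tfrac12N(x^2).
\end{align*}
For an indicator vector $b$,
\begin{equation}\label{Phi}
\Phi(b)=\big(b-\tfrac12\one\big)(Nb),\qquad Nb=4\big(b-\tfrac12\one\big)\Phi(b).
\end{equation}

\begin{lemma}\label{rank}
The subspace $V$ contains $\cA\times\cA\times\{0\}$.
\end{lemma}

\begin{proof}
Since $A\cA\subset\cA$, the assertion is the same in the coordinates $(x,q,w)$ and $(x,v,w)$. We use the latter.

Suppose that the Taylor expansion of $F\in\fg$ at the origin starts with a homogeneous term $F^{(j)}$ of degree $j\ge1$. For $F'\in\cL$, bracketing $F$ with $F'$ a total of $j$ times gives an element of $\cL$ whose value at the origin is $j!\,F^{(j)}(F'(0))$. Hence $F^{(j)}$ maps $V$ into $V$.

Let $\cV=\{b:(0,b,0)\in V\}$. It contains $\one$ and $e_i$ for $i\in S$. Applying the observation to $v\partial_x$ shows that $(b,0,0)\in V$ for $b\in\cV$. Applying it to $x^2\partial_v$, $f_0$, $f_2$ and $\Phi(x)\partial_v$ then shows that
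\[
b^2,\quad Ab,\quad Gb,\quad\Phi(b)\ \in\cV\qquad\text{for every }b\in\cV .
\]
By polarization, $\cV$ is an algebra, so it is spanned by indicators. It is invariant under $N$ by \eqref{Phi}, and hence under $L_\eta$. Invariance under $A$ gives invariance under $L_\gamma$, $M$ and $D$. Invariance under $G$ then gives invariance under $R$. By the minimality of $\cA$, we have $\cV\supset\cA$.
\end{proof}

A rank condition alone does not say that a system with drift can be steered to a target. The reflection supplies what is missing. We use two standard facts about analytic control systems \cite[Chapters 5 and 8]{AS}. The orbit of a point under the flows of constant inputs, in both time directions, is a connected immersed analytic submanifold, with tangent space $\fg(X)$ at each of its points $X$. Moreover, by Krener's theorem, there are piecewise constant inputs of arbitrarily small amplitude and duration whose endpoint, as a function of the lengths of the pieces, has rank equal to the dimension of the orbit.

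\begin{lemma}\label{return}
Let $\cW$ be a $C^1$ submanifold that contains a neighborhood of the origin in $\cZ$ and satisfies $T_0\cW+V=\R^{3n}$. For every $\varepsilon>0$, all states sufficiently close to the origin can be steered to $\cW$ in finite time with $|X(t)|<\varepsilon$ and $|u(t)|<\varepsilon$.
\end{lemma}

\begin{proof}
Let $\cO$ be the orbit of the origin. Choose an open neighborhood $U$ of the origin, inside the $\varepsilon$-ball, such that $\cZ\cap U\subset\cW$ and
\begin{equation}\label{trans}
T_X\cW+\fg(X)=\R^{3n}\qquad(X\in\cW\cap U).
\end{equation}
All inputs in this proof are piecewise constant and satisfy $|u|<\varepsilon$. Call an input \emph{regular at $X$} if its endpoint from $X$, as a function of the lengths of the pieces, has rank at least $\dim\cO$. This condition is open in $X$. By reflection, if $u$ is regular at the origin, so is $-u$.

Put $\ell=2n+1$. Choose $\tau_{\ell+1}>0$ so that all trajectories from the origin stay in $U$ up to time $\tau_{\ell+1}$. For $j=\ell,\dots,1$ in turn, make the following two choices. Take an input $u^j$ that is regular at the origin and lasts less than $\tau_{j+1}/2$. Then take $0<\tau_j<\tau_{j+1}/2$ so small that both $u^j$ and $-u^j$ are regular at every state reachable from the origin in time at most $\tau_j$. By induction, the total duration of $u^1,\dots,u^j$ is less than $\tau_{j+1}$.

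For $\sigma$ on the boundary of the cube $[-1,1]^\ell$, let $u_\sigma$ be the concatenation of $\sigma_1u^1,\dots,\sigma_\ell u^\ell$. The $(x,q)$-part of its endpoint from the origin is a continuous odd map from a $2n$-dimensional sphere to $\R^{2n}$. By the Borsuk--Ulam theorem, this map vanishes at some $\sigma$. The corresponding trajectory stays in $U$ and ends at a point $X_1\in\cZ\cap U\subset\cW$.

Some coordinate $\sigma_j$ equals $\pm1$. The $j$th block of $u_\sigma$ is then regular at the state where it starts, and that state belongs to $\cO$. Varying the lengths of the pieces in this block produces the whole tangent space of $\cO$ at the end of the block. The later flows are diffeomorphisms of $\cO$, so they carry this space onto $\fg(X_1)$. By \eqref{trans}, the endpoint map is transversal to $\cW$. The implicit function theorem now shows that, for each initial state near the origin, a small change in the lengths of the pieces puts the endpoint on $\cW$. The perturbed trajectory still lies in $U$.
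\end{proof}

These lemmas combine to give the main result. Note that $\cA^\perp$ is invariant under the symmetric matrices $M$, $D$, $N$ and $R$.

\begin{theorem}\label{main}
Let $\mu$ be the smallest eigenvalue of $DM-R$ on $\cA^\perp$, with $\mu=+\infty$ if there are no twins.
\begin{itemize}
\item[(i)] If $\mu>0$, then \eqref{model} is globally stabilizable.
\item[(ii)] If there are no twins, every state can be steered to the rest space in finite time. For each $\varepsilon>0$, this can be done with $|X(t)|,|u(t)|<\varepsilon$ when the initial state is sufficiently small.
\item[(iii)] If $\mu<0$, there are $\varepsilon_0>0$ and initial states arbitrarily close to the origin from which the solution leaves the $\varepsilon_0$-ball under every input.
\end{itemize}
In particular, a strongly heated network is globally stabilizable if and only if it has no twins.
\end{theorem}

\begin{proof}
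(i) On $\cA^\perp\times\cA^\perp$, the linearization of \eqref{lienard} is equivalent to $\ddot x+A\dot x+Kx=0$, with $A$ and $K$ positive definite. The $w$-block is $-N$. Hence the stable subspace of the linearization contains $\cA^\perp\times\cA^\perp\times\R^n$.

Let $\cW$ be the local stable manifold of the origin for $u=0$, formed by the nearby trajectories that decay exponentially. It is tangent to the stable subspace and contains a neighborhood of the origin in $\cZ$. On it, $|X(t)|\le Ce^{-ct}|X(0)|$ for some $C,c>0$. By Lemma \ref{rank}, $T_0\cW+V=\R^{3n}$. Lemma \ref{return}, followed by zero input, thus drives all small states to the origin with small inputs and small excursions. Lemma \ref{burst} brings any other state to a small one.

(ii) Here $\cA=\R^n$, so Lemma \ref{rank} allows us to take $\cW=\cZ$ in the same argument.

(iii) Split $X=X^\parallel+X^\perp$ along $\cA^3$ and $(\cA^\perp)^3$. We have $u\in\cA$ and $f(X^\parallel)\in\cA^3$, because $\cA$ is an invariant algebra. For $|X|\le1$ and any input, it follows that
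\[
\dot X^\perp=\big(f(X)-f(X^\parallel)\big)^\perp=HX^\perp+O\big(|X|\,|X^\perp|\big),
\]
where $H$ is the restriction of $df(0)$ to $(\cA^\perp)^3$. On $\cA^\perp$, the symmetric matrix $\lambda^2I+\lambda A+K$ has a negative eigenvalue at $\lambda=0$ and is positive definite for large $\lambda$. It is therefore singular at some $\lambda>0$, which is an eigenvalue of $H$.

Choose $\lambda_0\in(0,\lambda)$ that is not the real part of an eigenvalue of $H$. Solve Lyapunov equations on the expanding and contracting subspaces of $H-\lambda_0I$. This gives a quadratic form $\Psi(X^\perp)$, positive somewhere, whose derivative along the linear system is at least $2\lambda_0\Psi+|X^\perp|^2$. In a sufficiently small ball, the nonlinear system then satisfies $\dot\Psi\ge2\lambda_0\Psi$ for every input. A solution that starts with $\Psi>0$ must leave this ball.

Finally, in a strongly heated network $DM-R$ is negative definite, so $\mu<0$ whenever there are twins.
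\end{proof}

For strongly heated networks, Theorem \ref{main} reduces controller placement to a finite combinatorial test. The test is unchanged when all $\gamma_{ij}$, or all $\eta_{ij}$, are multiplied by a positive constant.

\begin{corollary}\label{count}
For a strongly heated network, the minimum number of controllers for global stabilization is the smallest size of a nonempty set $S$ that leaves no twins. In particular:
\begin{itemize}
\item[(i)] If the Rayleigh numbers are distinct, one controller in any loop suffices.
\item[(ii)] In a chain, one controller in an end loop suffices.
\item[(iii)] In a triangle, one controller in loop 1 suffices if and only if
\[
(R_2,\gamma_{12},\eta_{12})\ne(R_3,\gamma_{13},\eta_{13}).
\]
The minimum is one, unless the three Rayleigh numbers agree, the three momentum couplings agree, and the three thermal couplings agree. In that case it is two.
\item[(iv)] For $n\ge3$ identical loops with identical contacts, the minimum is $2$ on a ring and $n-1$ on the complete graph.
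\end{itemize}
\end{corollary}

\begin{proof}
The uncontrolled origin is unstable because $K$ is negative definite, so the first assertion follows from Theorem \ref{main}. Part (i) is immediate.

If $b\in\cA$ is an indicator, then $L_\gamma b\in\cA$ is negative exactly at the outside neighbors of the support of $b$. By induction, twins are at the same graph distance from each controlled loop. This proves (ii), and shows that two adjacent controllers suffice on a ring.

For (iii), the only partition that could contain twins is $\{1\},\{2,3\}$. It is balanced exactly when the two displayed triples agree. If this happens for every choice of the controlled loop, the triangle is fully symmetric. With two controllers there are no twins.

For (iv), the reflection of the ring through a single controlled loop produces twins. On the complete graph, any two uncontrolled loops are twins.
\end{proof}

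The count of three in \cite{DW1} is a property of proportional feedback. Let $\theta=0$ and $u_i=-k_iy_i$ for $i\in S$. The $(x,y)$-block of the linearization of \eqref{model} then has nonnegative off-diagonal entries. By the Perron--Frobenius theorem, its largest real eigenvalue is at least that of the $2\times2$ block of any uncontrolled loop $j$. The latter is positive when $R_j>\kappa M_{jj}$. A strongly heated network therefore needs $n$ controllers of this type.

The thermal coupling does not enter the gain bounds of \cite{DW1}, but it has a decisive role here. It carries the stratification in Lemma \ref{burst}. Also, by Corollary \ref{count}(iii), the inequality $\eta_{12}\ne\eta_{13}$ alone makes an otherwise symmetric triangle stabilizable from loop 1, although the $(x,y)$-block of the linearization does not involve $\eta$.

As another example, take a strongly heated chain of six identical loops with identical contacts, and control the second loop. The vector $(1,0,-1,-1,0,1)$ is an eigenvector of $L_\gamma$ that vanishes at this loop. The linearization therefore has an unstable uncontrollable mode. However, the only loops at equal distance from the controller are the first and the third, and only the third touches the fourth. There are no twins, so every flow can be stopped.

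\section{System with Local Measurements and Unknown Parameters}\label{sec3}

The feedback of Theorem \ref{main} uses the whole state, whereas the controllers in \cite{DW1} measure only their own $y_i$. We now show that the absence of twins also makes the state recoverable from one such measurement.

\begin{lemma}\label{observe}
Suppose there are no twins. If two initial states produce the same output $y_1$ for every piecewise constant input, then they are equal.
\end{lemma}

\begin{proof}
Drive two copies of the network by the same input, and let $\cO$ be the orbit of the given pair of states. Write its points as $(X,\tilde X)$, in the coordinates $(x,v,w)$. The function $y_1-\tilde y_1$ vanishes on the reachable set, which has interior in $\cO$ by Krener's theorem. By analyticity it vanishes on $\cO$. Every field of $\fg$, acting on both copies, is tangent to $\cO$. Any identity on $\cO$ may thus be differentiated along such a field. Call a polynomial \emph{matched} if it takes the same value at $X$ and $\tilde X$ throughout $\cO$.

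The matched polynomial $py_1$ is $v_1$ plus a linear function of $x$. Differentiating along $J$ and subtracting shows that $v_1$ is matched. Differentiating along $x\partial_v$ shows that $x_1$ is matched. By $f_0$, the space of vectors $c$ for which $c^\top x$ is matched is invariant under $A$. The projection onto the lowest eigenspace of $A$ is a polynomial in $A$, and it maps $e_1$ to $\one/n$. Hence $\sum_jx_j$ is matched.

Differentiating this sum along $v\partial_x$ and then along $e_ix\,\partial_v$ shows that $x_i$ is matched for $i\in S$. Differentiating along $v\partial_x$ and then along $x^2\partial_v$ turns $\sum_jx_j^k$ into $k\sum_jx_j^{k+1}$. So all power sums are matched. At each point of $\cO$, therefore, $\tilde x=\pi x$ for a permutation $\pi$ that fixes the controlled loops. There are finitely many permutations, so one of them works on an open subset of $\cO$. By analyticity, it works on all of $\cO$.

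By Lemma \ref{burst}, the component $X$ comes arbitrarily close to the origin on $\cO$. By Lemma \ref{rank}, $\fg(X)$ projects onto the whole $x$-space at such points. Thus $x$ ranges over a set with interior, and a polynomial identity in $x$ that holds on $\cO$ holds everywhere.

We now differentiate repeatedly. From $\tilde x=\pi x$, the field $f_0$ gives $A\pi=\pi A$, and the field $v\partial_x$ gives $\tilde v=\pi v$. From the latter, the field $\Phi(x)\partial_v$ gives $\Phi(\pi x)=\pi\Phi(x)$. Taking $x=e_j$ and using \eqref{Phi}, we get $N\pi=\pi N$. Differentiating $\tilde v=\pi v$ along $Y$ gives
\[
G\one+\tilde w=\pi(G\one+w).
\]
Differentiating this along $f_0$ gives $N\tilde w=\pi Nw=N\pi w$. Hence $\tilde w=\pi w$ and $\pi G\one=G\one$. Since $G\one+pR\one$ is a multiple of $\one$, the permutation preserves the Rayleigh numbers.

We have shown that $\pi$ commutes with $R$, $L_\gamma$ and $L_\eta$ and fixes each controlled loop. Its cycles therefore form a balanced partition. As there are no twins, $\pi$ is the identity and $X=\tilde X$.
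\end{proof}

An input is called \emph{universal} if it distinguishes, through the output, every pair of initial states that some input distinguishes. For an analytic system with an analytic output, the universal inputs contain a countable intersection of open dense subsets of the space of $C^\infty$ inputs on $[0,1]$. This is Sussmann's theorem \cite{Sus}; see also \cite{WS}. By the Baire theorem, there are arbitrarily small inputs that are universal for countably many such systems at once.

\begin{theorem}\label{local}
Assume that the temperature differences $y_i$, $i\in S$, are measured exactly.
\begin{itemize}
\item[(i)] For a known network without twins, there are causal control laws, with $u_i$ depending only on the past of $y_i$, that bring every initial state to the rest space in finite time and then switch off. Given $\varepsilon>0$, the laws can be chosen so that all trajectories starting sufficiently near the origin remain in the $\varepsilon$-ball.
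\item[(ii)] There is one causal law $y_1\mapsto u_1$ with the following property. For every network \eqref{model} that has no twins for $S=\{1\}$, whatever its size, graph and parameters, the law brings every initial state to the rest space in finite time and then switches off.
\end{itemize}
In both cases, the state subsequently converges to the origin exponentially.
\end{theorem}

\begin{proof}
(i) Fix an input on $[0,1]$ that is universal for each of the outputs $y_i$, $i\in S$. For every state, also fix a steering input given by Theorem \ref{main}(ii). Each controller first applies its component of the universal input. Lemma \ref{observe} holds with any controlled loop in place of loop 1, so each controller can determine $X(0)$, and hence $X(1)$, from its own record. It then applies its component of the steering input assigned to $X(1)$. No communication is needed. For the last assertion of (i), assign small steering inputs with small excursions to the small states, and take the universal input small enough.

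(ii) For each pair of sizes, form the polynomial system consisting of two networks with a common input. Adjoin their parameters and a number $\sigma$ as constant states, and take the output $\sigma y_1+(1-\sigma)y_1'$. Fix an input on $[0,1]$ that is universal for all these systems. Comparing $\sigma=1$ with $\sigma=0$ shows that two initialized networks that respond equally to this input respond equally to every input.

The controller applies this input and records $y_1$. It selects a network without twins and an initial state that reproduce the record; the true pair shows that such a choice exists. It then applies an input that steers the selected model to its rest space. Let $X$ be the state of the true network at the end of this maneuver. From this time on, the true network and the model still respond equally to every input.

The state of the model is fixed by the reflection, so its output is an odd function of the input. The same is then true of the output from $X$. By reflection, the output from $X^*$ under $u$ is the negative of the output from $X$ under $-u$. Hence $X^*$ and $X$ produce the same output under every input. Lemma \ref{observe} gives $X^*=X$, that is, $X\in\cZ$.
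\end{proof}

Theorem \ref{local} is an existence result, and its laws require the inversion of an exact record. For almost all Rayleigh numbers, a conventional controller works on any prescribed bounded set.

\begin{theorem}\label{linear}
Let $\theta=0$ and $S=\{1\}$, and fix all parameters other than the Rayleigh numbers. For almost every $(R_1,\dots,R_n)$, there is a linear observer-based feedback from $y_1$ to $u_1$ with the following property. For every bounded set of initial states, a suitable burst \eqref{signal}, followed by a pause and then by this feedback, makes all these states converge to the origin exponentially.
\end{theorem}

\begin{proof}
Suppose the linearization of \eqref{model} is stabilizable from $u_1$ and detectable from $y_1$. A linear observer-based controller then makes the origin of the nonlinear closed loop locally exponentially stable. Start the observer at zero, and use Lemma \ref{burst} to enter the basin of attraction. It remains to verify the two linear properties.

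The $z$-block is stable. For an eigenvalue $\lambda$ of the $(x,y)$-block, the $x$-part of a right eigenvector and the $y$-part of a left eigenvector are nonzero solutions of
\begin{equation}\label{pencil}
(\lambda^2I+\lambda A+K)\psi=\big[(\lambda+\kappa)(\lambda I+pM)-pR\big]\psi=0 .
\end{equation}
A right eigenvector also satisfies $(\lambda+\kappa)y=Rx$. By the Hautus test, either property can fail only if \eqref{pencil} has a solution $\psi\ne0$ with $\psi_1=0$ and $\operatorname{Re}\lambda\ge0$. Multiplying \eqref{pencil} by $\bar\psi^\top$ and using $A>0$ shows that such a $\lambda$ is real, so $\psi$ may be taken real. Also $\lambda+\kappa\ne0$, because $R$ is invertible.

Let $P$ be the support of $\psi$. Since $1\notin P$, some loop $j\notin P$ is adjacent to $P$. Row $j$ of \eqref{pencil} gives the nontrivial constraint $\sum_{i\in P}\gamma_{ji}\psi_i=0$. For fixed $P$, the pair $(\lambda,\psi)$, with $\psi$ taken up to scale, therefore lies in a manifold of dimension $|P|-1$. The rows indexed by $P$ express $(R_i)_{i\in P}$ as a smooth function of this pair, and the image has measure zero in $\R^{|P|}$. There are finitely many choices of $P$, which completes the proof.
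\end{proof}

The condition in this proof can be checked by hand. The adaptive example of \cite{DW1} has Rayleigh numbers $(35,45,38)$ and $(\gamma_{12},\gamma_{13},\gamma_{23})=(0.1,0.3,0.2)$. If $\psi_1=0$, the first row of \eqref{pencil} makes $\psi$ proportional to $(0,3,-1)$. The other two rows read
\[
(\lambda+\kappa)\big(\lambda+\tfrac{41}{30}p\big)=45p,\qquad(\lambda+\kappa)\big(\lambda+\tfrac{63}{30}p\big)=38p .
\]
These equations are incompatible for $\lambda\ge0$. The conclusion of Theorem \ref{linear} thus holds for that triangle, with one actuator and one sensor, for every $p>0$ and $\kappa\ge0$.

\section{Conclusions}\label{sec4}

We have characterized the sets of loops from which a connected, strongly heated thermosyphon network can be globally stabilized, when every contact exchanges both momentum and heat. They are exactly the sets that leave no twins. Weak coupling and an uncontrollable linearization are not further obstructions. Under the same condition, exact local temperature measurements are enough to stop all convection in finite time.

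Several questions are not settled here. The borderline case $\mu=0$ of Theorem \ref{main} remains open, as does the case of contacts that carry only momentum or only heat. We have not estimated the amplitude and frequency of the burst, which would decide its practical range. Measurement noise and persistent disturbances, the latter treated in \cite{DW1} with a controller in every loop, are also outside the present analysis.

\end{document}
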